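# Recovering Every Gradient from One Top-$K$ Secure Aggregate: The Total-Batch Threshold of a Gaussian Layer, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation with top-$K$ sparsification discloses only the sum of the sparsified gradients. This paper asks when that sum conceals its terms. We consider an $m\times d$ layer, $d\le m\le\mathrm{poly}(d)$, with independent Gaussian activations and back-propagated errors. Each of $M\le\mathrm{poly}(d)$ honest users has batch size $B\le d$ and retains a fixed fraction of its entries. If $MB=o(d/\log d)$, one aggregate lets a passive user recover all $M$ *unsparsified* gradients, up to their order and with vanishing relative error. This holds however the total batch $MB$ is split between $M$ and $B$. If $MB=\omega(d\log q)$, where $q$ is the field size, every attack has vanishing average correlation with the gradients. In contrast, the unsparsified sum allows correlation at most $(1+o(1))/\sqrt M$ whenever $MB\to\infty$ and $MB\le d$. For fixed $B$ and $M=o(\sqrt d/\log^8d)$, recovery takes polynomial time.

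## I. Introduction

A gradient can disclose the data on which it was computed [2]. Secure aggregation [3], [4] therefore shows the participants only a sum of gradients. To reduce its communication cost, Sami and Güler [5] combined it with random-$K$ sparsification. Tang, Zhu, and Tang [1] then gave an information-theoretic scheme for top-$K$ sparsification, in which random permutations hide the data-dependent supports.

The guarantee in [1] is that nothing leaks beyond $\sum_n\mathsf{TopK}(W_n)$. This quantity is not a function of $\sum_nW_n$, so it need not inherit the privacy of the ordinary sum. How many users must take part before it conceals their gradients?

Earlier guarantees concern mainly the ordinary sum. Elkordy *et al.* [6] bounded the information it carries about one user. Passive attacks on it use non-Gaussian inputs [7], sparsity caused by ReLU activations [8], or known random weights [9]. The closest to our work is that of Kariyappa *et al.* [7], who applied independent component analysis to the gradient of a fully connected layer and evaluated it experimentally. Discarding small entries is usually treated as a defense [2]. Liu *et al.* [10] found that it had the best privacy–utility tradeoff among the defenses they tested, and they list the reconstruction guarantee under it as unknown in their two-layer model.

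In this paper, we take a Gaussian layer, for which the ordinary sum provably conceals its terms, and show that top-$K$ sparsification removes this protection. With the ordinary sum, $M\to\infty$ suffices for concealment, however wide the layer is. With the top-$K$ sum, the total batch size $MB$ must reach the width $d$, up to logarithmic factors. Below that threshold the attacker recovers the whole gradient, including the part that was never transmitted. The conclusion is the same whether 1% or 99% of the entries are kept, and it applies to every correct protocol.

Two mechanisms are involved. For fixed $B$, thresholding replaces the Gaussian factors by heavier-tailed ones, which fourth moments separate as in independent component analysis [11]. For growing $B$, the leading singular vectors are asymptotically those of the ordinary sum, and we use the nonlinear residual instead. The main tool there is a subgaussian estimate for sums of discontinuous functions of low-rank matrices (Lemma 4).

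*Notation.* We write $[n]=\{1,\dots,n\}$. The Euclidean, operator, Frobenius, and subgaussian norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\psi_2}$. Scalar functions act on matrices entrywise, and $g$ is a standard normal variable. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

We use the system of [1]. The users in $\mathcal U_1$ survive the first phase, and the users in $\mathcal T$ collude. Both sets are independent of the gradients. We label the honest survivors $\mathcal U_1\setminus\mathcal T$ by $[M]$.

**Gradients:** The gradient of a fully connected layer is the product of its back-propagated errors and its input activations. We take
$$W_n=A_nX_n^\top/\sqrt B,\qquad A_n\in\mathbb R^{m\times B},\quad X_n\in\mathbb R^{d\times B},$$
where all entries of all users' factors are independent standard normal variables. Put $L=md$ and $K=\lfloor\kappa L\rfloor$ for a fixed $\kappa\in(0,1)$. Throughout, $B\le d\le m$ and $m,M\le d^{O(1)}$.

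Let $p=MB$, $A=[A_1,\dots,A_M]$, and $X=[X_1,\dots,X_M]$. The rows of $A,X,A_n,X_n$ are $a_i,x_j,a_{n,i},x_{n,j}$. Let $P_n$ project $\mathbb R^p$ onto its $n$-th block, so that $W_n=AP_nX^\top/\sqrt B$. A *frame* is a list of $M$ mutually orthogonal rank-$B$ projections of $\mathbb R^p$.

**Observation:** The map $\mathsf{TopK}$ keeps the $K$ entries of largest magnitude and sets the others to zero. Define
$$S=\sum_{n\in[M]}\mathsf{TopK}(W_n),\qquad D=\sum_{n\in[M]}W_n.$$
A colluding user who survives both phases decodes the aggregate and subtracts the coalition's inputs. It obtains a quantized version $\tilde S$ of $S$. The attack assumes only that $\max_{i,j}|\tilde S_{ij}-S_{ij}|\le1/d$ w.h.p. Rounding with step $d^{-2}$ in a prime field of size $q=\mathrm{poly}(d)$ achieves this for $M\le d$.

We use two measures of leakage.

- **Recovery:** An attack *recovers all gradients* if its outputs satisfy
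$$\min_\pi\max_n\|\hat W_{\pi(n)}-W_n\|_F/\sqrt L\to0\quad\text{in probability},\tag{1}$$
where $\pi$ ranges over permutations. The permutation is unavoidable because the users are exchangeable.

- **Exposure:** The exposure of an observation $V$ is
$$\rho(V)=\sup\frac1{M\sqrt L}\sum_{n\in[M]}\mathbb E\max_{k\in[M]}|\langle H_k,W_n\rangle|,\tag{2}$$
where the supremum is over functions $H_1,\dots,H_M$ of $V$ with $\|H_k\|_F\le1$.

We always have $\rho\le1$. If $p=o(d)$, then $\|W_n\|_F^2/L\to1$ in probability, uniformly in $n$, so recovery implies $\rho\to1$.

## III. The Proposed Attack

Throughout this section, $p=o(d/\log d)$.

### A. An Illustrated Example

Let $M=2$ and $B=1$. Rotating the columns of $A$ and $X$ by the same angle changes neither $D$ nor the law of the factors. Hence $D$ carries no information about that angle.

The sparse aggregate is close to $\tau(A_1X_1^\top)+\tau(A_2X_2^\top)$ for a hard threshold $\tau$. Let $\Phi$ be the normalized leading eigenfunction of the kernel $\tau(ax)$. We will show that the two leading right singular vectors approximately span $\Phi(X_1)$ and $\Phi(X_2)$. The entries of $\cos\vartheta\,\Phi(X_1)+\sin\vartheta\,\Phi(X_2)$ have fourth moment
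$$3+\gamma(\cos^4\vartheta+\sin^4\vartheta),\qquad\gamma>0.$$
This is largest exactly at the two users' directions. Once these are found, inverting $\Phi$ returns the factors.

### B. The Common First Phase

We use three published inequalities.

**(F1)** [13, Thm. 5.48] Let $v_1,\dots,v_s$ be i.i.d. vectors with second moment $\Sigma$, and let $e^2=s^{-1}\log s\cdot\mathbb E\max_i|v_i|^2$. Then
$$\mathbb E\Big\|s^{-1}\sum_iv_iv_i^*-\Sigma\Big\|\le C(\|\Sigma\|^{1/2}e+e^2).$$
The bound is dimension-free, so it extends to Hilbert spaces by projection.

**(F2)** [14, Thm. I] If $E=\sum_nE_n$ is a sum of independent centered $m\times d$ matrices, then
$$\mathbb E\|E\|\le C\log(m+d)\big(\|\mathbb EEE^\top\|+\|\mathbb EE^\top E\|+\mathbb E\max_n\|E_n\|^2\big)^{1/2}.$$

**(F3)** [15, Thm. 1] If jointly Gaussian standard normal variables $g_l$ have correlation matrix at most $bI$, then $\mathbb E\prod_lf_l(g_l)\le\prod_l(\mathbb Ef_l(g)^b)^{1/b}$ for all nonnegative $f_l$.

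We also use standard facts on nets, Gaussian matrices, chaining, isoperimetry, and eigenvector perturbation [16].

Write $S_f=\sum_nf(W_n)$ and $\tau_s(w)=w\mathbf 1\{|w|>s\}$. Define $t_B$ by $\Pr(|(W_1)_{11}|>t_B)=\kappa$. Let $N_n(s)$ count the entries of $W_n$ of magnitude above $s$. The bounded differences inequality, applied to the rows of the factors, gives
$$\Pr\big(|N_n(s)-\mathbb EN_n(s)|>uL\big)\le2e^{-u^2d}.\tag{3}$$

**Subspace Phase:** The attacker forms $R=\sqrt{B/L}\,\tilde S$. It computes the $p$ leading left and right singular vectors, scales them to lengths $\sqrt m$ and $\sqrt d$, and collects them in $\hat Y$ and $\hat Z$.

We analyze this phase by comparison with an integral operator, in the spirit of [12]. Let $f$ be odd with $|f(w)|\le|w|$. Let $\mathcal K_f$ be the operator on $\mathcal H=L^2(N(0,I_B))$ with kernel $k(a,x)=\sqrt Bf(\langle a,x\rangle/\sqrt B)$. Let $\Gamma:\mathcal H^M\to\mathbb R^d$ have rows $d^{-1/2}(k(\cdot,x_{n,j}))_{n\in[M]}$. Put $\epsilon_0^2=(p+\log d)\log d/d$, which tends to zero.

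**Lemma 1.** If $\|\mathcal K_f\|=O(1)$, then
$$\|\Gamma^*\Gamma-I_M\otimes\mathcal K_f^2\|+\|(B/L)S_f^\top S_f-\Gamma\Gamma^*\|=O_P(\epsilon_0).\tag{4}$$

*Proof.* The rows of $\sqrt d\,\Gamma$ are i.i.d., and by oddness their second moment is $I_M\otimes\mathcal K_f^2$. Their squared norms are at most $|x_j|^2$, and $\mathbb E\max_j|x_j|^2\le C(p+\log d)$. Thus (F1) bounds the first term.

Given $A$, the entries in row $i$ of $\sqrt BS_f$ are independent with subgaussian norm at most $C|a_i|$. So the largest squared row norm of $\sqrt{B/d}\,S_f$ has mean at most $C(p+\log d)$. Given $X$, these rows are i.i.d. with second moment $\Gamma\Gamma^*$. Applying (F1) conditionally bounds the second term. ∎

**Lemma 2.** Let $\lambda>\lambda'\ge0$ be constants, let $\delta\to0$, and put $\bar Y=Y/\sqrt m$ and $\bar Z=Z/\sqrt d$ for matrices $Y,Z$ with $p$ columns. Suppose that
$$\bar Y^\top\bar Y-I,\quad\bar Z^\top\bar Z-I,\quad R\bar Z-\lambda\bar Y,\quad R^\top\bar Y-\lambda\bar Z$$
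have norm $O(\delta)$, and that the $(p+1)$-st singular value of $R$ is at most $\lambda'+o(1)$. Then, for one orthogonal matrix $\Omega$,
$$\|\hat Y-Y\Omega\|=O(\delta\sqrt m),\qquad\|\hat Z-Z\Omega\|=O(\delta\sqrt d).\tag{5}$$

*Proof.* We have $(\lambda^2I-R^\top R)\bar Z=O(\delta)$. The first factor has a bounded inverse on the orthogonal complement of the range of $\hat Z$. The component of $\bar Z$ in that complement is therefore $O(\delta)$, and polar decomposition gives the second bound. Let $\Sigma$ contain the $p$ leading singular values. Then $\hat Y\Sigma/\sqrt m=R\hat Z/\sqrt d=\lambda\bar Y\Omega+O(\delta)$. This gives $\Sigma=\lambda I+O(\delta)$ and the first bound. ∎

The later phases commute with rotations of $\mathbb R^p$, so we analyze them with $\Omega=I$.

### C. General Construction for a Fixed Batch Size

Here constants may depend on $B$. Put $\tau=\tau_{t_B}$.

**Lemma 3.** The operator $\mathcal K_\tau$ has an eigenvalue $\lambda>0$ whose eigenspace is spanned by the coordinates of a map $\Phi(x)=h(|x|)x$. The function $h$ is bounded, continuous, positive, and strictly increasing on $(0,\infty)$. All other eigenvalues have modulus at most some $\lambda'<\lambda$. With the normalization $\mathbb E\Phi\Phi^\top=I$, there is $\gamma>0$ such that $\mathbb E\langle v,\Phi\rangle^4=3+\gamma$ for every unit vector $v$.

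*Proof.* Let $\theta=t_B\sqrt B$, and let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^B$. By the Funk–Hecke formula, $\mathcal K_\tau$ acts on the radial factor of a degree-$\ell$ spherical harmonic through the kernel
$$k_\ell(r,s)=rs\,\mathbb E\big[\xi G_\ell(\xi)\mathbf 1\{rs|\xi|>\theta\}\big].$$
Here $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. The kernel vanishes for even $\ell$, and only $\ell\le1$ occurs when $B=1$.

The kernel $k_1$ is nonnegative, and its second iterate is strictly positive. By Jentzsch's theorem, it has a simple, strictly dominant eigenvalue $\lambda$ with a positive eigenfunction $\phi$.

For $B\ge2$, we compare degrees as in [17]. The Gegenbauer differential equation gives
$$\int_u^1G_\ell(\xi)(1-\xi^2)^{\frac{B-3}2}d\xi=\frac{(1-u^2)^{\frac{B-1}2}}{B-1}\tilde G_{\ell-1}(u),$$
where $\tilde G$ refers to dimension $B+2$. We have $\tilde G_0=1$ and $|\tilde G_{\ell-1}(u)|<1$ for $\ell\ge3$ and $|u|<1$. For $u>0$, the function $\xi\mathbf 1\{\xi>u\}$ is a positive mixture of indicators of upper intervals. Hence $|k_\ell|<k_1$ where $rs>\theta$, and both kernels vanish elsewhere.

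It follows that $k_\ell$ has operator norm below $\lambda$. Indeed, equality would force an extremal function to have modulus $\phi>0$, contradicting the strict inequality. Compactness of $\mathcal K_\tau$ gives a uniform gap.

Set $h(r)=\phi(r)/r$. The eigenvalue equation reads
$$\lambda h(r)=\mathbb E\big[s\phi(s)\xi^2\mathbf 1\{rs|\xi|>\theta\}\big],$$
where $s$ is an independent Gaussian radius. This gives the stated properties of $h$.

Finally, the normalization says $\mathbb E\phi(s)^2=\mathbb Es^2$, so $h(r_0)=1$ for some $r_0$. Then
$$\mathbb E[\phi(s)^4-s^4]=\mathbb E\big[(\phi(s)^2-s^2)(\phi(s)^2+s^2-2r_0^2)\big]>0,$$
because both factors have the sign of $s-r_0$. Spherical symmetry gives $\gamma>0$. ∎

*Subspace Analysis:* Let $Y$ and $Z$ have rows $y_i=(\Phi(a_{n,i}))_n$ and $z_j=(\Phi(x_{n,j}))_n$. In the second part of the proof of Lemma 1, append $y_i$ to row $i$. We have $|y_i|\le C|a_i|$, and the conditional cross moment is $\lambda\bar Z$. Hence
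$$\bar Y^\top\bar Y=I+O_P(\epsilon_0),\qquad\sqrt{B/L}\,S_\tau^\top\bar Y=\lambda\bar Z+O_P(\epsilon_0).$$
Exchanging $A$ and $X$ gives the other two relations in Lemma 2, and (4) gives the singular value condition.

It remains to compare $S$ with $S_\tau$. Put $E_n=\mathsf{TopK}(W_n)-\tau(W_n)$. The two supports are nested, so $\|E_n\|_F^2\le|N_n(t_B)-K|\max_{i,j}(W_n)_{ij}^2$. By (3) and the subexponential tails of the entries,
$$\mathbb E\max_n\|E_n\|_F^2\le CLd^{-1/2}\log^3d.$$
The law of $E_n$ is invariant under signed permutations of rows and of columns. Thus $E_n$ is centered, and $\mathbb EE_nE_n^\top$ and $\mathbb EE_n^\top E_n$ have norm at most $\mathbb E\|E_n\|_F^2/d$. Since $M\le d$, (F2) gives $\|S-S_\tau\|=O_P(\sqrt Ld^{-1/4}\log^3d)$. The quantization error has norm at most $\sqrt L/d$. Therefore (5) holds in probability with $\delta=\epsilon_0+d^{-1/4}\log^3d$.

**Separation Phase:** By independence of the blocks, every unit vector $v\in\mathbb R^p$ satisfies
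$$\mathbb E\langle v,z_j\rangle^4=3+\gamma\sum_n|P_nv|^4.\tag{6}$$
From the rows $\hat z_j$ of $\hat Z$, the attacker computes $\hat F(v)=d^{-1}\sum_j\min\{\langle v,\hat z_j\rangle^4,b\}$. It chooses a frame $(Q_k)$ minimizing $\sup_{|v|=1}|\hat F(v)-3-\gamma\sum_k|Q_kv|^4|$.

For fixed $b$, the truncated fourth power is Lipschitz. Replacing $\hat z_j$ by $z_j$ therefore costs $O_P(\delta)$. Symmetrization and contraction bound the uniform sampling error by $O_P(\sqrt{p/d})$. The truncation bias is $O(1/b)$, since the eighth moments are bounded. If $b\to\infty$ slowly enough, the uniform distance from $\hat F$ to (6) thus tends to zero in probability.

Consequently, for some $\eta=o_P(1)$, every unit $v$ in the range of any $P_n$ has $\sum_k|Q_kv|^4\ge1-\eta$. Since $\sum_k|Q_kv|^2=1$, some $k$ has $|Q_kv|^2\ge1-\eta$. For $\eta<1/2$, this $k$ is unique. It is the same for $\pm v$, and by continuity it depends only on $n$. After relabeling, $\max_n\|Q_n-P_n\|\le\sqrt\eta$.

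**Reconstruction Phase:** Let the columns of $V_n$ be an orthonormal basis of the range of $Q_n$. Applying $\Phi^{-1}$ row by row, the attacker outputs
$$\hat W_n=\Phi^{-1}(\hat YV_n)\,\Phi^{-1}(\hat ZV_n)^\top/\sqrt B.$$

Since $\Phi$ commutes with rotations, there are orthogonal $B\times B$ matrices $\Omega_n$ with
$$\|\hat YV_n-\Phi(A_n\Omega_n)\|_F=o_P(\sqrt m),\qquad\|\hat ZV_n-\Phi(X_n\Omega_n)\|_F=o_P(\sqrt d),$$
uniformly in $n$. Monotonicity of $h$ gives
$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge\tfrac12\big(h(|x|)+h(|x'|)\big)|x-x'|^2.$$
Hence $|x-x'|\le\epsilon+2|\Phi(x)-\Phi(x')|/h(\epsilon/2)$ for every $\epsilon>0$. Both factors are therefore recovered with vanishing relative error. The rotation $\Omega_n$ cancels in their product, which proves (1).

*Complexity Analysis:* Suppose that $M=o(\sqrt d/\log^8d)$. We replace the search over frames by a polynomial-time procedure, adapting the tensor rounding of [18], [19]. On symmetric matrices, define
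$$\hat{\mathcal F}(H)=\frac1d\sum_j\langle\hat z_j\hat z_j^\top-I,H\rangle(\hat z_j\hat z_j^\top-I)-2H.$$
By (6), its population version is
$$\mathcal F(H)=\frac\gamma3\sum_n\big(\operatorname{tr}(P_nH)P_n+2P_nHP_n\big).$$
With respect to the trace inner product, this map has norm $\mu=\gamma(B+2)/3$, and $\mathcal F(P_n)=\mu P_n$.

The singular vector equation and Bernstein's inequality give $\max_j|\hat z_j|\le C\max_{i,j}|\tilde S_{ij}|=O_P(\sqrt M\log d)$. Also $\max_j|z_j|=O_P(\sqrt M\log d)$. The matrix with rows $d^{-1/2}(\hat z_j\hat z_j^\top-z_jz_j^\top)$ thus has norm at most
$$\max_j(|z_j|+|\hat z_j|)\,\|\hat Z-Z\|/\sqrt d=o_P(1).$$
Applying (F1) to the vectors $z_jz_j^\top-I$ now yields $\eta:=\|\hat{\mathcal F}-\mathcal F\|=o_P(1)$.

Let $G$ be a standard Gaussian element of the space of symmetric matrices. Then $\mathbb E\mathcal F(G)^2=c_1I$ for a constant $c_1$. By semidefinite programming, find a linear map $\mathcal F'$ nearest to $\hat{\mathcal F}$ subject to $\mathbb E\mathcal F'(G)^2\preceq c_1I$. It satisfies $\|\mathcal F'-\mathcal F\|\le2\eta$. The matrix Khintchine inequality gives $\mathbb E\|\mathcal F'(G)\|\le C\sqrt{\log2p}$.

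Let $\Pi(H)$ project onto the $B$ leading eigenvectors of $H$. Fix $n$ and write $G=gP_n/\sqrt B+G^\perp$, with independent terms. By Jensen's inequality, the last bound also holds for $G^\perp$. So with probability at least $(2p)^{-C}$, we have $\|\mathcal F'(G^\perp)\|=O(\sqrt{\log2p})$ while $g$ exceeds a large constant times $\sqrt{\log2p}$. In that event, $Q=\Pi(\mathcal F'(G))$ satisfies $\|Q-P_n\|_F\le1/4$.

The matrix $\mathcal F(Q)$ is then block diagonal and within $\mu/4$ of $\mu P_n$. Hence $\Pi(\mathcal F(Q))=P_n$, with spectral gap at least $\mu/2$. The *candidate* $\Pi(\hat{\mathcal F}(Q))$ is therefore within $O(\eta)$ of $P_n$. W.h.p., $d(2p)^C$ independent trials produce such a candidate for every $n$.

Every rank-$B$ projection $Q$ has $\sum_n\operatorname{tr}(P_nQ)=B$ and $\sum_n\|P_nQP_n\|_F^2\le B$, so
$$\mu B-\langle Q,\mathcal F(Q)\rangle\ge\frac{\gamma B}6\min_n\|Q-P_n\|_F^2.$$
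Scan the candidates in decreasing order of $\langle Q,\hat{\mathcal F}(Q)\rangle$. Keep each one whose Frobenius distance from all those already kept exceeds $1/2$. The first $M$ kept candidates have score at least $\mu B-O(\eta)$, and hence lie within $O(\sqrt\eta)$ of distinct $P_n$. The reconstruction phase applies unchanged.

### D. General Construction for a Growing Batch Size

Now let $B\to\infty$, with any $M$ such that $p=o(d/\log d)$. Constants no longer depend on $B$. Define $t$ by $\Pr(|g|>t)=\kappa$, and put
$$\alpha=\mathbb E[g\tau_t(g)],\qquad\psi(w)=\tau_t(w)-\alpha w,\qquad\chi(w)=\mathbb E\psi\big((w+g)/\sqrt2\big).$$
Here $0<\alpha<1$, and $\chi$ is odd and Lipschitz. Let $f_{[\ell]}(r)$ be the $\ell$-th orthonormal Hermite coefficient of $f(rg)$, and write $f_{[\ell]}=f_{[\ell]}(1)$. Then $\chi_{[\ell]}=2^{-\ell/2}\psi_{[\ell]}$, which vanishes for $\ell<3$.

**Separation Phase:** The attacker chooses a frame maximizing $\min_k\hat J(Q_k)$, where
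$$\hat J(Q)=L^{-1}\big\langle\tilde S,\chi(\hat YQ\hat Z^\top/\sqrt B)\big\rangle.$$

**Reconstruction Phase:** It outputs $\hat W_k=\hat YQ_k\hat Z^\top/\sqrt B$.

*Performance Analysis:* For a rank-$B$ projection $Q$, put $c_n(Q)=\operatorname{tr}(P_nQ)/B$. These numbers are nonnegative and sum to one. With $\Theta(c)=\sum_{\ell\ge3}2^{-\ell/2}\psi_{[\ell]}^2c^\ell$, we will prove
$$\sup_Q\Big|\hat J(Q)-\sum_n\Theta(c_n(Q))\Big|=o_P(1).\tag{7}$$

Applying (F3) to each user separately would give a variance factor $Md/B$ in the next lemma. We need $M+d/B$. The sampling step in its proof resembles dependent random choice [20].

**Lemma 4.** Let $f_1,\dots,f_M$ be odd, with $\|f_n(rg)\|_{\psi_2}\le\beta$ for all $r>0$. Put $E=\sum_nf_n(W_n)$. With probability at least $1-e^{-d}$ over $X$, every matrix $T$ satisfies, conditionally on $X$,
$$\|\langle E,T\rangle\|_{\psi_2}\le C\beta\sqrt{M+d/B}\,\|T\|_F.$$

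*Proof.* Take $\beta=1$. For $u\in\mathbb R^d$ and a fixed user $n$, put
$$G(a)=\sum_ju_jf_n(\langle a,x_{n,j}\rangle/\sqrt B).$$
Let $\sigma_n(u)$ be its subgaussian norm for $a\sim N(0,I_B)$, given $X_n$. Fix a unit vector $u$ and $v\ge1$. For an integer $k\ge1$, let $\mathcal B_k$ be the event that $\Pr_a(G(a)>\sqrt{vk})>e^{-k}$. If no $\mathcal B_k$ occurs, then $\sigma_n(u)^2\le Cv$, because $G$ is odd.

Put $s=\lceil B/k\rceil$ and $b=\max\{B,k\}$, so that $b\le ks\le2b$. Draw fresh independent Gaussian vectors $a^1,\dots,a^s$. Call them *regular* if the Gram matrix of their directions has norm at most a large constant $C_0$. This always holds for $s=1$. Otherwise $s\le B=b$. The upper tail of the norm of a Gaussian matrix and the lower tail of $|a^l|$ then bound the failure probability by $e^{-3b}$.

On $\mathcal B_k$, the sample is therefore regular and satisfies $\sum_lG(a^l)>s\sqrt{vk}$ with probability at least $e^{-2b}/2$.

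Now fix a regular sample and let $X_n$ vary. By (F3), the centered variable $\sum_lf_n(\langle a^l,x_{n,j}\rangle/\sqrt B)$ has subgaussian norm at most $C\sqrt s$. By independence over $j$, so does $\sum_lG(a^l)$. It exceeds $s\sqrt{vk}$ with probability at most $e^{-cvb}$. Fubini's theorem gives
$$\Pr(\mathcal B_k)\le2e^{(2-cv)b}.$$

Summing over $k$ yields $\Pr(\sigma_n(u)^2>Cv)\le e^{-cvB}$ for $v\ge C$. Hence $\mathbb Ee^{cB\sigma_n(u)^2}\le e^{CB}$. The users are independent, so
$$\Pr\Big(\sum_n\sigma_n(u)^2>C(M+d/B)\Big)\le e^{-3d}.$$
The map $u\mapsto(\sum_n\sigma_n(u)^2)^{1/2}$ is a seminorm. A $1/2$-net of size $5^d$ thus extends the bound to all unit $u$.

Finally, given $X$, the variable $\langle E,T\rangle$ is a sum of independent centered terms indexed by $(n,i)$. Their subgaussian norms are $\sigma_n(T_i)$, where $T_i$ is row $i$ of $T$. Summing the squares proves the lemma. ∎

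Let $\mathcal C$ consist of the matrices $A'X'^\top/\sqrt B$ whose factors have $B$ columns and satisfy $\|A'\|\le2\sqrt m$ and $\|X'\|\le2\sqrt d$. It contains zero and has Frobenius radius at most $4\sqrt L$. It has $\epsilon\sqrt L$-nets of size $(C/\epsilon)^{2Bm}$.

Fix $0<\epsilon\le4$. Since $M\le d/B$, Lemma 4 gives the following with probability $1-Ce^{-d}$. A net argument yields
$$\|E\|\le C\beta\sqrt{L/B}.\tag{8}$$
Dudley's inequality, with $\epsilon\sqrt{\log(C/\epsilon)}\le C\sqrt\epsilon$, yields
$$|\langle E,\chi(W')-\chi(W'')\rangle|\le C\beta\sqrt\epsilon\,L\tag{9}$$
for all $W',W''\in\mathcal C$ with $\|W'-W''\|_F\le\epsilon\sqrt L$.

*Step 1: Smoothing the threshold.* Fix $\beta>0$. For small $\nu>0$, choose a smooth odd function $\varphi$ with $|\varphi(w)|\le|w|$ that equals $\tau_t$ when $||w|-t|>\nu$. The density of $rg$ near $\pm t$ is bounded uniformly in $r$. So we can choose $\nu$ such that $\|(\tau_s-\varphi)(rg)\|_{\psi_2}\le\beta$ for all $r$ and all $|s-t|\le\nu$. Constants that depend on $\varphi$ are written $C_\varphi$.

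By (3) and the central limit theorem, the $K$-th and $(K+1)$-st largest magnitudes of every $W_n$ lie in $(t-\nu,t+\nu)$ w.h.p. Any two entries differ in their row or their column. The same density bound, applied conditionally, shows that their magnitudes lie in this interval and within $L^{-4}$ of each other with probability $O(L^{-4})$. There are at most $ML^2$ pairs. Thus, w.h.p.,
$$\mathsf{TopK}(W_n)=\tau_{s_n}(W_n)\quad\text{for some }s_n\in L^{-4}\mathbb Z\cap[t-\nu,t+\nu],$$
simultaneously for all $n$.

There are $e^{O(M\log d)}=e^{o(d)}$ possible vectors $(s_n)$. A union bound in (8) and (9) gives, w.h.p.,
$$\|S-S_\varphi\|\le C\beta\sqrt{L/B},\qquad\sup_{W'\in\mathcal C}|\langle S-S_\varphi,\chi(W')\rangle|\le C\beta L.\tag{10}$$
The first bound also holds with $S_{\tau_t}$ in place of $S$. As $\beta$ is arbitrary, $\|S-S_{\tau_t}\|=o_P(\sqrt{L/B})$.

*Step 2: The subspace phase.* The operator $\mathcal K_\psi^2$ has kernel
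$$B\sum_{\ell\text{ odd}}\psi_{[\ell]}(r)\psi_{[\ell]}(r')\xi^\ell,$$
where $r=|x|/\sqrt B$, $r'=|x'|/\sqrt B$, and $\xi$ is the cosine between $x$ and $x'$. On the sphere, the kernel $\xi$ has operator norm $1/B$. For $\ell\ge3$, Schur's test bounds the norm of $\xi^\ell$ by $\mathbb E|\xi|^3\le CB^{-3/2}$. Radii and directions are independent, so
$$\|\mathcal K_\psi\|^2\le\mathbb E\psi_{[1]}(r)^2+CB^{-1/2}\to0.$$
Here we used that $r\to1$ in $L^2$ and that $\psi_{[1]}(r)$ is continuous, bounded by $r$ in modulus, and zero at $1$.

Lemma 1 and Step 1 now give $\|R-\alpha AX^\top/\sqrt L\|=o_P(1)$. Lemma 2 yields (5) with $Y=A$, $Z=X$, and $\delta=o_P(1)$.

*Step 3: The mean score.* Put $W(Q)=AQX^\top/\sqrt B$ and $J_Q=L^{-1}\langle S_\varphi,\chi(W(Q))\rangle$. Condition on a row $x$ of $X$. Let $r_n=|P_nx|/\sqrt B$ and $r=|Qx|/\sqrt B$, and let $\xi_n$ be the cosine between $P_nx$ and $Qx$. The Hermite expansion gives
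$$\mathbb EJ_Q=\mathbb E\sum_n\sum_{\ell\text{ odd}}\varphi_{[\ell]}(r_n)\chi_{[\ell]}(r)\xi_n^\ell.$$

The terms with $\ell=1$ sum to at most $|\chi_{[1]}(r)|\,|Qy|/\sqrt B$ in modulus, where $y=\sum_nr_n^{-1}\varphi_{[1]}(r_n)P_nx$. The blocks of $y$ are independent and centered, and $\mathbb Eyy^\top\preceq I$. So these terms contribute at most $(\mathbb E\chi_{[1]}(r)^2)^{1/2}=o(1)$.

For user $n$, the terms with $\ell\ge3$ sum to at most $Cr_nr|\xi_n|^3$ in modulus. We have $|\xi_n|\le|P_nQx|/|Qx|$ and $\mathbb E|P_nQx|^2=Bc_n$. By Hölder's inequality and Gaussian moment bounds, their contribution is at most $Cc_n^{3/2}$ for large $B$. Users with $c_n\le\eta$ therefore contribute $O(\sqrt\eta)$ in total.

At most $1/\eta$ users remain. For each of them, $r_n^2$, $r^2$, and $x^\top P_nQx/B$ have means $1$, $1$, and $c_n$, and variances at most $2/B$. By continuity and uniform integrability, its contribution is $\sum_{\ell\ge3}\varphi_{[\ell]}\chi_{[\ell]}c_n^\ell+o(1)$, uniformly in $Q$. This series is within $C\beta c_n$ of $\Theta(c_n)$. Letting $\eta\to0$ gives
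$$\sup_Q\Big|\mathbb EJ_Q-\sum_n\Theta(c_n(Q))\Big|\le C\beta+o(1).\tag{11}$$

*Step 4: Uniform concentration.* Given $X$, row $i$ of $S_\varphi$ is a function of $a_i\in\mathbb R^p$. At a fixed point $a$ with blocks $a^{(n)}$, its Jacobian is $B^{-1/2}$ times the matrix with rows
$$\big(\varphi'(\langle a^{(n)},x_{n,j}\rangle/\sqrt B)\,x_{n,j}\big)_{n\in[M]},\qquad j\in[d].$$
These rows are independent. Their blocks are independent and, since $\varphi'$ is even, centered. Each row thus has subgaussian norm at most $C_\varphi$, and the matrix has norm at most $C_\varphi\sqrt d$ with probability $1-2e^{-d}$.

When $\|X\|\le2\sqrt d$, this matrix is $\mathrm{poly}(d)$-Lipschitz in $a$. A net of size $e^{O(p\log d)}=e^{o(d)}$ extends the bound to the ball $|a|\le2\sqrt m$. So, w.h.p., the row map is $C_\varphi\sqrt{d/B}$-Lipschitz on that ball. In the same way, the column map determined by $A$ is $C_\varphi\sqrt{m/B}$-Lipschitz there.

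Fix $\epsilon\in(0,1)$. Let $\mathcal G$ be the set of pairs $(A,X)$ for which:

- $\|A\|\le2\sqrt m$ and $\|X\|\le2\sqrt d$;
- both Lipschitz bounds hold;
- (9) holds for $E=S_\varphi$, with a constant in place of $\beta$.

For the last condition, split $\varphi$ into the identity and a bounded odd function. Lemma 4 covers the bounded part. Given $X$, the variable $\langle D,T\rangle$ is Gaussian with variance at most $4d\|T\|_F^2/B$, so the same chaining covers the linear part. Hence $\Pr(\mathcal G)\to1$.

Take two points of $\mathcal G$ at Euclidean distance at most $\epsilon\sqrt{Bd}/4$. Their matrices $W(Q)$ differ by at most $\epsilon\sqrt L$ in Frobenius norm. Changing $A$ first and then $X$ shows that their matrices $S_\varphi$ differ by at most $C_\varphi\epsilon\sqrt L$. By Cauchy–Schwarz and (9), their scores $J_Q$ differ by at most $C_\varphi\sqrt\epsilon$.

The summands of $LJ_Q$ have second moment $O(M)$, and two of them are independent unless they share a row or a column. Thus $\operatorname{Var}J_Q=O(M/d)$, and $\mathcal G\cap\{|J_Q-\mathbb EJ_Q|\le\epsilon\}$ has probability at least $1/2$ for large $d$. Gaussian isoperimetry gives
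$$\Pr\big(\mathcal G\cap\{|J_Q-\mathbb EJ_Q|>C_\varphi\sqrt\epsilon\}\big)\le e^{-\epsilon^2Bd/32}.$$

The rank-$B$ projections have a Frobenius net of radius $\epsilon\sqrt B/4$ and size $(C/\epsilon)^{pB}=e^{o(Bd)}$. So the deviation bound holds on the whole net w.h.p. Moving to the nearest net point changes $J_Q$ by $O(\sqrt\epsilon)$, by (9). It changes $\sum_n\Theta(c_n)$ by $O(\epsilon)$, because $\Theta$ is Lipschitz and
$$\sum_n|c_n(Q)-c_n(Q')|\le\sqrt{2/B}\,\|Q-Q'\|_F.$$

*Step 5: Recovery.* By Step 2, the matrix $\hat YQ\hat Z^\top/\sqrt B\in\mathcal C$ is within $o_P(\sqrt L)$ of $W(Q)$ in Frobenius norm, uniformly in $Q$. Quantization changes the score by $O(1/d)$. Combining (9)–(11) with Step 4, the left side of (7) is w.h.p. at most $C\beta+C_\varphi\sqrt\epsilon+o(1)$. Letting $\epsilon\to0$ and then $\beta\to0$ proves (7).

Since $\psi\ne0$, we have $\Theta(1)>0$. Moreover,
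$$\sum_n\Theta(c_n)\le\Theta(1)\sum_nc_n^3\le\Theta(1)\max_nc_n.$$
Every $P_n$ has score $\Theta(1)+o_P(1)$. So every $Q_k$ in the maximizing frame has $c_n(Q_k)=1-o_P(1)$ for some $n$, uniformly in $k$. These indices are distinct because $\sum_kc_n(Q_k)=1$. Finally,
$$\|Q_k-P_n\|_F^2=2B(1-c_n(Q_k))=o_P(B),$$
which gives $\|\hat W_k-W_n\|_F=o_P(\sqrt L)$ and proves (1).

Every sequence of batch sizes has a subsequence that is constant or tends to infinity. Applying this to the optimal expected error in (1), truncated at one, combines the two constructions.

**Theorem 1.** *In the Gaussian model of Section II, fix $\kappa\in(0,1)$. If $MB=o(d/\log d)$, there is an attack that recovers all gradients from $\tilde S$ in the sense of (1). If $B$ is fixed and $M=o(\sqrt d/\log^8d)$, there is a randomized polynomial-time attack that does so.*

Running time is counted in real arithmetic. The constants and the map $\Phi^{-1}$, which depend only on $B$ and $\kappa$, are supplied in advance.

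*Remark 1 (Well-Mixed Coordinates).* Each user selects a given coordinate independently with probability $K/L$. If $M=\omega(\log d)$, then w.h.p. every coordinate has $(1+o(1))\kappa M$ honest contributors. Requiring many contributors per coordinate therefore does not prevent the attack.

## IV. Limits on Every Attack

Under the security constraint of [1], the rest of the coalition's view adds no information to the aggregate and its own inputs. It thus suffices to bound the exposure of the aggregate.

*The Finite-Field Aggregate:* Let $V$ take at most $q^L$ values, and put $I_n=I(A_n,X_n;V)$. By independence, $\sum_nI_n\le L\log q$. Define
$$\zeta_n=\max_k\frac{B\langle H_k,W_n\rangle^2}{4\|X_n\|^2}.$$
If $V$ were independent of $(A_n,X_n)$, each inner product would be conditionally Gaussian with variance at most $\|X_n\|^2/B$. This would give $\mathbb Ee^{\zeta_n}\le\sqrt2M$. Under the true law, the Donsker–Varadhan inequality therefore gives $\mathbb E\zeta_n\le I_n+\log2M$. Cauchy–Schwarz and $\mathbb E\|X_n\|^2\le Cd$ yield
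$$\rho(V)^2\le C\Big(\frac{d\log q}{MB}+\frac{\log2M}{Bm}\Big).\tag{12}$$

*The Unsparsified Aggregate:* Let $\Omega$ be an independent Haar orthogonal matrix. Replacing $(A,X)$ by $(A\Omega,X\Omega)$ preserves their law and the value of $D$. After this replacement,
$$\langle H_k,W_n\rangle=\frac{\langle H_k,D\rangle}M+\frac1{\sqrt B}\sum_\omega\omega^\top G_k\omega.$$
Here $\omega$ runs over the $B$ columns in block $n$ of $\Omega$, and $G_k$ is the traceless symmetric part of $A^\top H_kX$. In particular, $G_k$ is independent of $\Omega$ and $\|G_k\|_F\le\|A\|\|X\|$.

The first term is at most $\|D\|_F/M$ in modulus, whose mean is at most $\sqrt{L/M}$. For the second, multiply $\omega$ by an independent Gaussian radius. Jensen's inequality and the moment bound for Gaussian quadratic forms then give $\|\omega^\top G_k\omega\|_{L^s}\le Cs\|G_k\|_F/p$ for $s\ge2$, conditionally on $(A,X)$. Take $s=2+\log M$ to handle the maximum over $k$. Since $\mathbb E\|A\|\|X\|\le2\sqrt L(1+p/d)$, we obtain
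$$\rho(D)\le\frac1{\sqrt M}+C\log(2M)\Big(\frac1{M\sqrt B}+\frac{\sqrt B}d\Big).\tag{13}$$

**Theorem 2.** *In the Gaussian model of Section II, (12) and (13) hold. In particular:*

1. *Any aggregate in $\mathbb F_q^L$ has vanishing exposure if $MB=\omega(d\log q)$.*
2. *The unsparsified sum has vanishing exposure whenever $M\to\infty$. If $MB\to\infty$ and $MB\le d$, its exposure is at most $(1+o(1))/\sqrt M$.*

*Remark 2 (Rounding the Unsparsified Inputs).* Bound (13) concerns the real sum. Suppose that the users round with step $\Delta$, and that one honest user first adds Gaussian noise $\sigma G$. The aggregate is then the rounding of $D+E+\sigma G$, where $E$ is independent of $G$ and $\|E\|_F\le M\Delta\sqrt L$. Given the gradients, it is within total variation distance $M\Delta\sqrt L/\sigma$ of the rounding of $D+\sigma G$. Suitable inverse-polynomial $\sigma$ and $\Delta$ thus carry the comparison over to fields of polynomial size.

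## V. Conclusion

For a Gaussian layer and a field of polynomial size, we located the point at which a top-$K$ aggregate begins to conceal individual gradients. It is $MB\approx d$, within a logarithmic factor on each side. Below it, one aggregate reveals all gradients up to their order, although the unsparsified sum conceals them as soon as $M\to\infty$.

The results are asymptotic and assume that top-$K$ is applied to the layer on its own. Three questions remain open: removing the logarithmic factors, treating correlated non-Gaussian factors, and finding efficient attacks for growing $B$ or for $M$ beyond $\sqrt d$.
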